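\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\md}{\mathrm{d}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\title{No-shorting through the policy mean under grid sampling:\\
A sharp criterion and the failure of modal recovery}
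\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Yu, Yuan and Zeng impose no-shorting on the conditional mean of a randomized portfolio policy, and they recover the classical constrained Merton portfolio from the relaxed continuous-time dynamics. We determine how far this extends to the dynamics on which learning takes place, where actions are drawn on a grid of mesh $\Delta$. There, rare ruinous long positions can offset persistent short positions. Consider a constant-coefficient market and a utility $U$ whose relative risk aversion is bounded away from zero and infinity. Without a leverage cap, the optimal expected utility converges as $\Delta\to0$ to the no-shorting value if $\liminf_{x\downarrow0}-U(x)/\sqrt{\log(1/x)}>0$, and to the \emph{unconstrained} value otherwise. We also characterize the diverging leverage caps that give the no-shorting limit in every market. For entropy-regularized CRRA utility with risk aversion $\gamma<1$, leverage cap $b/\Delta$ and consumption cap $1/\Delta$, the optimal policies converge to an explicit Gaussian--Gibbs density. Its portfolio mode solves Merton's problem with the shorting fee $1/((1-\gamma)b)$. This mode has a short position exactly when the fee is below the largest multiplier of the no-shorting constraint.
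\end{abstract}

\section{Introduction}

When the market coefficients are known, optimal investment and consumption without short sales is a classical problem; see \citet{XS} and \citet{CK}. Reinforcement learning (RL) addresses unknown coefficients by randomizing the control, following the exploratory formulation of \citet{WZZ}. One must then decide what the constraint means for a random portfolio. \citet{CNN} restrict the support of the policy. \citet{LWZ}, for mean--variance selection, and \citet{LYYZ}, for utility maximization, restrict only its conditional mean.

The results of \citet{LYYZ} indicate that this weaker restriction suffices. They treat logarithmic utility and, when the problem is well posed, CRRA utility. Among all admissible densities with nonnegative mean, the optimal portfolio policy is Gaussian (their Theorems~3.6 and~3.8). Its mode is the classical no-shorting portfolio (Proposition~4.2), and the value tends to the classical no-shorting value as the temperature vanishes (Theorem~4.3).

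These statements concern the relaxed wealth equation, whose coefficients are averaged over the policy. A learner instead draws an action at each point of a time grid and holds it until the next point, as in Section~5 of \citet{LYYZ}. For a fixed, sufficiently regular policy, the sampled dynamics converge to the relaxed dynamics. This is proved in various settings by \citet{BT}, \citet{CL} and \citet{JOZ}, the last with a first-order weak rate. \citet{PZZ} study the discretization error between regularized discrete-time RL and continuous-time optimal control. To our knowledge, these works do not treat optimization under a constraint on the policy mean. We therefore ask whether the mean constraint still enforces no-shorting when the policy is optimized for the sampled dynamics.

It need not, however fine the grid. The investor can hold a short portfolio almost all the time and restore the mean by a very large long position, drawn with very small probability. The relaxed equation charges for this through the second moment of the policy, which is large. On a grid, the worst that such a draw can do is ruin the investor. Whether the constraint survives thus depends on the price of ruin.

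Our contributions are the following.
\begin{enumerate}
\item[(i)] For CRRA utility with $\gamma<1$, mixtures of two Gaussians evade the mean constraint on every grid, while a single Gaussian cannot do so on fine grids (Proposition~\ref{prop:fixed}).

\item[(ii)] For utilities with relative risk aversion bounded away from zero and infinity, and for leverage caps tending to infinity, we identify a market-independent index $\chi_N$ of the $N$-step problem. The optimal expected utility converges to the no-shorting value in every market if and only if $\chi_N\to\infty$. In a market where the constraint binds, it converges to the unconstrained value if and only if $\chi_N\to0$ (Theorem~\ref{thm:general}). Without a cap, one of the two alternatives always holds, and the borderline is $-U(x)\asymp\sqrt{\log(1/x)}$ near zero.

\item[(iii)] For entropy-regularized CRRA utility with $\gamma<1$ and caps of order $1/\Delta$, we find the limits of the value, the optimal densities, their modes and the probability of ruin (Theorem~\ref{thm:crra}). Above an explicit cap, the limiting portfolio policy is still Gaussian, but its mode violates the constraint. For $\gamma>1$, the capped problems converge to the solution of \citet{LYYZ} whenever their ODE has a positive solution.
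\end{enumerate}

None of this contradicts \citet{LYYZ}. Their theorems concern the relaxed problem, and their algorithm deploys a feasible portfolio because its actor is Gaussian by construction. Our results show that for $\gamma<1$ this choice of actor is an additional restriction on the sampled problem, and that without some such restriction their conclusions do not carry over.

Several related ideas appear elsewhere. \citet{KS} show that discrete-time optimal utilities can converge to a limit above the continuous-time value. Their example has asymptotic elasticity one at infinite wealth, whereas our obstruction lies at zero wealth and occurs for power utility. \citet{AB} show that standard risk constraints do not restrain investors with S-shaped utility, who accept rare large losses. In maximum entropy problems, it is known that a vanishing mass far from the origin can carry a moment constraint; see \citet{Csiszar} and \citet{Junk}. Our proofs also use the auxiliary market of \citet{XS} and \citet{CK}, and the threshold in (iii) is an instance of exact penalization \citep{HM}.

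Section~\ref{sec:model} describes the sampled model. Section~\ref{sec:fixed} gives the basic example, Section~\ref{sec:general} treats general utilities, and Section~\ref{sec:crra} treats the entropy-regularized problem. Section~\ref{sec:example} evaluates the formulas in a two-asset market. All proofs are in the appendices.

\section{Market Model}\label{sec:model}

Fix a horizon $T>0$, an interest rate $r>0$ and an initial wealth $x>0$. A \emph{market} consists of $m$ risky assets with excess return vector $e\in\mR^m$ and nonsingular volatility matrix $\sigma$, driven by an $m$-dimensional Brownian motion $W$. Put $\Sigma:=\sigma\sigma^\top$ and $\rho:=\sigma^{-1}e$. With portfolio fractions $A$ and relative consumption rate $C>0$, wealth follows
\begin{equation}\label{eq:wealth}
 \md X_t=X_t\,[r+e^\top A_t-C_t]\,\md t+X_tA_t^\top\sigma\,\md W_t,\qquad X_0=x.
\end{equation}

Let $\Delta:=T/N$ and $t_i:=i\Delta$. At each $t_i$ a uniform random seed is revealed, independent of $W$ and of the other seeds. Let $\cG_i$ be generated by $(W_t)_{t\le t_i}$ and the seeds revealed before $t_i$, and let $\cG_i^+$ also contain the seed at $t_i$. We fix a cap $B_N\in(0,\infty]$ on gross leverage.

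\begin{definition}\label{def:feasible}
A \emph{sampled strategy} takes a $\cG_i^+$-measurable value $(A_i,C_i)\in\mR^m\times(0,\infty)$ on each interval $[t_i,t_{i+1})$. It is \emph{feasible} if, almost surely and for every $i<N$,
\[
 \|A_i\|_1\le B_N,\qquad \mE\big[\|A_i\|_1\mid\cG_i\big]<\infty,\qquad \mE[A_i\mid\cG_i]\in\mR_+^m.
\]
\end{definition}

Throughout, the utility satisfies $U\in C^2((0,\infty))$, $U'>0$ and
\begin{equation}\label{eq:rra}
 0<\gamma_-\le-\frac{yU''(y)}{U'(y)}\le\gamma_+<\infty,\qquad y>0.
\end{equation}
This includes logarithmic utility and the CRRA utilities $U_\gamma(y):=y^p/p$, where $\gamma>0$ and $p:=1-\gamma\neq0$. Define the \emph{payout} by $Y_t:=C_tX_t$ for $t<T$ and $Y_T:=X_T$. Let $\omega$ be Lebesgue measure on $[0,T]$ plus a unit mass at $T$. The objective and the sampled value are
\[
 J:=\mE\Big[U(X_T)+\int_0^TU(C_tX_t)\,\md t\Big]=\mE\int U(Y)\,\md\omega,
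 \qquad v_N:=\sup_{\text{feasible}}J.
\]

Let $\widehat\mu$ minimize $\frac12\mu^\top\Sigma\mu-e^\top\mu$ over $\mR_+^m$. It is characterized by
\begin{equation}\label{eq:kkt}
 \widehat\mu\ge0,\qquad\ell:=\Sigma\widehat\mu-e\ge0,\qquad\ell^\top\widehat\mu=0.
\end{equation}
Put $\kappa:=\widehat\mu^\top\Sigma\widehat\mu$. The constraint \emph{binds} if $\ell\ne0$. We also need a version of this program in which short sales are allowed at a fee $\phi\in[0,\infty]$. Define
\begin{gather*}
 \Xi_\phi:=\{\xi\in\mR_+^m:\|\xi\|_\infty\le\phi\},\qquad
 \xi_\phi:=\argmin_{\xi\in\Xi_\phi}\,(e+\xi)^\top\Sigma^{-1}(e+\xi),\\
 \mu_\phi:=\Sigma^{-1}(e+\xi_\phi),\qquad
 \kappa_\phi:=\mu_\phi^\top\Sigma\mu_\phi.
\end{gather*}
In particular, $\mu_0=\Sigma^{-1}e$ and $\kappa_0=|\rho|^2=\kappa+\ell^\top\Sigma^{-1}\ell$. Negative parts of vectors are taken componentwise.

\begin{proposition}\label{prop:qp}
The map $\phi\mapsto\kappa_\phi$ is continuous, and the following hold.
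\begin{enumerate}
\item[(i)] If $\phi<\infty$, then $\xi_\phi^\top\mu_\phi=-\phi\|\mu_\phi^-\|_1$. Moreover, $\mu_\phi$ maximizes $e^\top\mu-\frac12\mu^\top\Sigma\mu-\phi\|\mu^-\|_1$ over $\mR^m$, with maximum $\kappa_\phi/2$.
\item[(ii)] If $\phi\ge\|\ell\|_\infty$, then $(\mu_\phi,\kappa_\phi)=(\widehat\mu,\kappa)$. If $\phi<\|\ell\|_\infty$, then $\mu_\phi\notin\mR_+^m$ and $\kappa_\phi>\kappa$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:model}.
\end{proof}

The next lemma collects classical facts about the continuous-time benchmarks. For $\vartheta\in\mR^m$, put $Z_t^\vartheta:=\exp(-rt-\vartheta^\top W_t-\frac12|\vartheta|^2t)$. Let $I:=(U')^{-1}$ and $\widetilde U(y):=\sup_{w>0}\{U(w)-wy\}$, and define
\begin{equation}\label{eq:dual}
 \cV(|\vartheta|^2):=\min_{y>0}\Big\{xy+\mE\int\widetilde U(yZ^\vartheta)\,\md\omega\Big\}.
\end{equation}

\begin{lemma}\label{lem:merton}
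In the market with excess return $\sigma\vartheta$, the following hold.
\begin{enumerate}
\item[(i)] Every payout, whether or not it uses the seeds, satisfies $\mE\int Z^\vartheta Y\,\md\omega\le x$. The family of all $U(Y)^+$ is uniformly integrable under $\mP\otimes\omega$.
\item[(ii)] The unconstrained optimal value is $\cV(|\vartheta|^2)$, and $\cV$ is strictly increasing. The optimal payout is $I(yZ^\vartheta)$, with $y$ the minimizer in \eqref{eq:dual}. The optimal controls are bounded, continuous and $W$-adapted. The consumption rate is bounded away from zero, and the portfolio is a positive multiple of $\Sigma^{-1}\sigma\vartheta$.
\end{enumerate}
In the original market, the no-shorting Merton value is $\cV(\kappa)$, attained by the controls in (ii) for $\vartheta=\sigma^\top\widehat\mu$. The unconstrained Merton value is $\cV(\kappa_0)$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:model}.
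\end{proof}

\section{The Mean Constraint on a Fixed Grid}\label{sec:fixed}

In this section, $U=U_\gamma$ with $0<\gamma<1$, the grid is fixed, and $B_N=\infty$. Fix consumption laws $\eta_0,\dots,\eta_{N-1}$ with finite means. Write $J(\pi)$ for the objective when all draws $A_i\sim\pi$ and $C_i\sim\eta_i$ are independent of one another and of $W$. Write $J(u)$ when $\pi$ is the point mass at $u$.

\begin{proposition}\label{prop:fixed}
Suppose that the constraint binds, and put $u^*:=\mu_0/\gamma\notin\mR_+^m$.
\begin{enumerate}
\item[(i)] For $\varepsilon\in(0,1)$, the density
\[
 \pi_\varepsilon:=(1-\varepsilon)\,\N(u^*,\varepsilon I_m)+\varepsilon\,\N\big(\varepsilon^{-1}\|u^*\|_\infty\one_m,\,I_m\big)
\]
has nonnegative mean. As $\varepsilon\downarrow0$, its global maximizers converge to $u^*$, and
\[
 J(\pi_\varepsilon)\longrightarrow J(u^*)=\sup_{\text{all }\pi}J(\pi)>J(\widehat\mu/\gamma).
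\]
\item[(ii)] If $p\Delta(\kappa_0-\kappa)\le\gamma$, then $J(\pi)\le J(\widehat\mu/\gamma)$ for every Gaussian $\pi$ with nonnegative mean.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:fixed}.
\end{proof}

Each $\pi_\varepsilon$ has full support and lies in the portfolio density class of \citet[Definition~2.1]{LYYZ}. The difference between the two dynamics can be read from
\[
 F(u):=e^\top u-\frac\gamma2u^\top\Sigma u.
\]
Over one period, the portfolio multiplies $\mE[X^p]$ by $\exp(p\Delta\int F\,\md\pi)$ in the relaxed dynamics, and by $\int\exp(p\Delta F)\,\md\pi$ in the sampled dynamics. Since $F$ is concave, Jensen's inequality bounds the first factor in terms of the mean of $\pi$. The function $\exp(p\Delta F)$ is bell-shaped, and this argument does not apply to the second factor.

\section{Connection to the Classical Merton Problems}\label{sec:general}

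We return to a general utility satisfying \eqref{eq:rra}. A position of size $s/\sqrt\Delta$, held for one period, contributes $s\sqrt\Delta$ to $\int A_t\,\md t$. When $s$ is large, it also lowers log wealth by an amount of order $s^2$. This suggests the index
\begin{equation}\label{eq:chi}
 \chi_N:=\inf\Big\{\frac{\psi(s)}{s\sqrt\Delta}:\ s\in\mR,\ 1\le s\le\max\{1,B_N\sqrt\Delta\}\Big\},
 \qquad\psi(s):=U(1)-U(\me^{-s^2}).
\end{equation}
It measures the lowest utility cost of raising the cumulative mean position by one unit. It does not depend on the market.

\begin{theorem}\label{thm:general}
Suppose that \eqref{eq:rra} holds and $B_N\to\infty$, where $B_N=\infty$ is allowed. Then
\[
 \cV(\kappa)\le\liminf_Nv_N\le\limsup_Nv_N\le\cV(\kappa_0),
\]
and the two extreme cases are characterized as follows.
\begin{enumerate}
\item[(i)] \emph{The constraint survives.} We have $v_N\to\cV(\kappa)$ in every market if and only if $\chi_N\to\infty$.
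\item[(ii)] \emph{The constraint disappears.} In any given market where the constraint binds, $v_N\to\cV(\kappa_0)$ if and only if $\chi_N\to0$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:nocap}
Suppose that \eqref{eq:rra} holds and $B_N=\infty$. Then
\[
 \lim_{N\to\infty}v_N=
 \begin{cases}
 \cV(\kappa),&\text{if }\displaystyle\liminf_{y\downarrow0}\frac{-U(y)}{\sqrt{\log(1/y)}}>0,\\[1em]
 \cV(\kappa_0),&\text{otherwise}.
 \end{cases}
\]
The two values differ whenever the constraint binds.
\end{corollary}

\begin{proof}
See Appendix~\ref{app:general} for both results.
\end{proof}

\begin{remark}
Logarithmic utility and $U_\gamma$ with $\gamma>1$ need no cap. If $U$ is bounded below, then $\chi_N\asymp\min\{\Delta^{-1/2},(B_N\Delta)^{-1}\}$, so the critical cap has order $1/\Delta$. An infinite penalty for ruin is not enough to dispense with the cap. For $0<\beta<1/2$, let $U'(y)=y^{-1}(1+\log^2y)^{(\beta-1)/2}$. The relative risk aversion lies in $[1/2,3/2]$, and $U(0+)=-\infty$. Here $\psi(s)\asymp s^{2\beta}$, so the critical cap has order $\Delta^{-(1-\beta)/(1-2\beta)}$.
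\end{remark}

\begin{remark}
The criterion depends only on $U$ near zero. Any utility satisfying \eqref{eq:rra} can be changed below an arbitrarily small wealth level so that its relative risk aversion equals $1/2$ near zero. It is then bounded below, and the uncapped limit is the unconstrained value.
\end{remark}

\section{Exploratory Formulation and Modal Recovery on the Grid}\label{sec:crra}

Let $U=U_\gamma$, and let $\lambda\in C([0,T])$ be strictly positive. We use the entropy weight $\lambda(t)x^p$ of \citet{LYYZ}. A policy now consists of Markov densities $\nu_i(u,c\mid X_{t_i})$ with nonnegative portfolio mean on the action set
\[
 D_N:=\{u:\|u\|_1\le B_N\}\times(0,1/\Delta].
\]
Writing $\cH$ for differential entropy, we maximize
\begin{equation}\label{eq:soft}
 \mE\Big[U_\gamma(X_T)+\int_0^TU_\gamma(C_tX_t)\,\md t+\Delta\sum_{i<N}\lambda(t_i)X_{t_i}^p\,\cH\big(\nu_i(\cdot\mid X_{t_i})\big)\Big].
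\end{equation}
We allow joint densities because the one-period reward does not separate in $u$ and $c$. The limiting density will be a product.

Some bound on the actions is needed when $\gamma<1$. Otherwise, under $\N(0,nI_m)\otimes\operatorname{Exp}(1)$, every term in \eqref{eq:soft} is nonnegative and the first entropy term diverges with $n$. (\citet{DDJZ} find a related ill-posedness for additive entropy in continuous time.) We assume
\begin{equation}\label{eq:caps}
 B_N<\infty,\qquad B_N\to\infty,\qquad\Delta\log B_N\to0,\qquad\Delta B_N\to b\in[0,\infty],
\end{equation}
and define, with $1/0=\infty$ and $1/\infty=0$,
\begin{equation}\label{eq:fee}
 \phi:=\frac1{(1-\gamma)b}\quad\text{if }\gamma<1,\qquad\qquad\phi:=\infty\quad\text{if }\gamma>1.
\end{equation}

For constants $\lambda,h>0$, let $\eta_{h,\lambda}$ be the density on $(0,\infty)$ proportional to $\exp\{(c^p/p-hc)/\lambda\}$, with normalizing constant $Z_\gamma(h,\lambda)$. Set
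\begin{align*}
 \mathfrak G_\phi(\lambda,h)&:=\Big(r+\frac{\kappa_\phi}{2\gamma}\Big)h+\frac\lambda2\log\frac{(2\pi\lambda)^m}{(\gamma h)^m\det\Sigma}+\lambda\log Z_\gamma(h,\lambda),\\
 \nu_{\lambda,h}&:=\N\Big(\frac{\mu_\phi}\gamma,\frac\lambda{\gamma h}\Sigma^{-1}\Big)\otimes\eta_{h,\lambda},
\end{align*}
and consider
\begin{equation}\label{eq:ode}
 h'(t)+p\,\mathfrak G_\phi(\lambda(t),h(t))=0,\qquad h(T)=1.
\end{equation}
This is the ODE of \citet{LYYZ} with $\kappa_\phi$ in place of $\kappa$. Their Lemma~3.1 and Theorem~3.2 apply to every nonnegative value of that constant. They show that $\mathfrak G_\phi$ is continuous and locally Lipschitz in $h$, and that \eqref{eq:ode} has a unique positive solution on $[0,T]$ when $\gamma<1$.

\begin{theorem}\label{thm:crra}
Assume \eqref{eq:caps}. If $\gamma>1$, assume also that \eqref{eq:ode} has a positive solution on $[0,T]$. For all large $N$, the value function of \eqref{eq:soft} at time $t_i$ has the form $h_i^Nx^p/p$. The optimal policy is unique up to null sets, and its densities $\nu_i^N$ are independent of wealth and continuous on $D_N$. The following hold as $N\to\infty$, uniformly in $i$.
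\begin{enumerate}
\item[(i)] \emph{Values.} We have $h_i^N-h(t_i)\to0$.
\item[(ii)] \emph{Densities.} We have $\nu_i^N-\nu_{\lambda(t_i),h(t_i)}\to0$, both in $L^1$ and uniformly on $\mR^m\times(0,\infty)$.
\item[(iii)] \emph{Modes.} The global maximizers of $\nu_i^N$ approach $(\mu_\phi/\gamma,\,h(t_i)^{-1/\gamma})$. The portfolio $\mu_\phi/\gamma$ has a negative component if
\[
 \gamma<1,\qquad\ell\ne0,\qquad b>\frac1{(1-\gamma)\|\ell\|_\infty}.
\]
In all other cases it is the no-shorting portfolio $\widehat\mu/\gamma$.
\item[(iv)] \emph{Ruin.} If $\gamma<1$ and $0<b<\infty$, the optimal wealth satisfies
\[
 \mP(X_T\le\Delta)\longrightarrow1-\exp\Big(-\frac{T\|\mu_\phi^-\|_1}{\gamma b}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:crra}.
\end{proof}

Every $\nu_i^N$ has nonnegative portfolio mean, but above the threshold its limit does not. For finite $b$, the difference is carried by a mass of order $\Delta$ at distance of order $1/\Delta$.

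The same fee governs the unregularized problem of Section~\ref{sec:general}.

\begin{proposition}\label{prop:critical}
If $U=U_\gamma$ with $\gamma<1$ and $\Delta B_N\to b\in(0,\infty)$, then $v_N\to\cV(\kappa_\phi)$. In particular, every number strictly between $\cV(\kappa)$ and $\cV(\kappa_0)$ is the limit for some $b$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:crra}.
\end{proof}

For other utilities, we do not identify the limit when $\chi_N$ stays bounded away from zero and infinity.

\begin{remark}
In \citet[Theorem~5.3]{LYYZ}, one exact improvement step based on the infinitesimal $q$-function gives the portfolio mode $\widehat\mu/\gamma$. Lemma~\ref{lem:onestep} describes the exact improvement step based on the one-period reward. From any continuation value $hx^p/p$ with fixed $h>0$, its portfolio mode tends to $\mu_\phi/\gamma$. Above the threshold, a single step therefore already produces a short position.
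\end{remark}

\section{A Two-Asset Example}\label{sec:example}

Consider the boundary design of \citet[Section~6]{LYYZ}:
\[
 e=\begin{pmatrix}0.07\\0.15\end{pmatrix},\qquad
 \Sigma=\begin{pmatrix}0.040&0.045\\0.045&0.090\end{pmatrix},\qquad
 \widehat\mu=\begin{pmatrix}0\\5/3\end{pmatrix},\qquad
 \ell=\begin{pmatrix}0.005\\0\end{pmatrix}.
\]
For $\gamma=1/2$, the threshold is $b=400$. Up to this value, the limiting mode is $(0,10/3)^\top$. Above it, $\xi_\phi=(2/b,0)^\top$, and the first component of the mode is $-\frac47(1-400/b)$. For $b=800$, the mode is $(-2/7,73/21)^\top$ and ruin occurs at rate $1/2800$.

The leverage involved is very large, so a generous cap repairs the formulation in this market. The example also shows that the violation is hard to detect from outcomes: in the limit, with $T=1$, only about one episode in $2800$ contains a draw that offsets the short position.

\appendix

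\section{Proofs of results in Section~\ref{sec:model}}\label{app:model}

In all appendices, $K$ and $k$ denote positive constants that are independent of $N$ and may change from line to line.

\begin{proof}[Proof of Proposition~\ref{prop:qp}]
The function minimized over $\Xi_\phi$ is strictly convex, and its gradient at $\xi_\phi$ is $2\mu_\phi$. Hence $(\mu_\phi)_j>0$ forces $(\xi_\phi)_j=0$, and $(\mu_\phi)_j<0$ forces $(\xi_\phi)_j=\phi$. For finite $\phi$ this gives $\xi_\phi^\top\mu_\phi=-\phi\|\mu_\phi^-\|_1$. For every $\mu$,
\[
 e^\top\mu-\tfrac12\mu^\top\Sigma\mu-\phi\|\mu^-\|_1\le(e+\xi_\phi)^\top\mu-\tfrac12\mu^\top\Sigma\mu\le\kappa_\phi/2,
\]
with equality at $\mu_\phi$. This proves (i).

By \eqref{eq:kkt}, $\ell$ is the unique minimizer over $\mR_+^m$, with value $\kappa$. If $\phi\ge\|\ell\|_\infty$, then $\xi_\phi=\ell$. Otherwise $\xi_\phi\ne\ell$, so $\kappa_\phi>\kappa$. In that case $\mu_\phi\ge0$ is impossible, since $\mu_\phi$ would satisfy \eqref{eq:kkt} and we would get $\xi_\phi=\ell$. Finally, $\kappa_\phi$ is continuous because $\Xi_\phi=\phi[0,1]^m$ for finite $\phi$ and $\kappa_\phi$ is eventually constant.
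\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:merton}]
Integrating \eqref{eq:rra} gives, with $\alpha_0:=\max\{1-\gamma_-,1/2\}<1$,
\begin{equation}\label{eq:growth}
 -Ky^{-\gamma_+}\le U(y)-U(1)\le Ky^{\alpha_0},\qquad y>0.
\end{equation}
Write $Z=Z^\vartheta$. The process $Z_tX_t+\int_0^tZ_sY_s\,\md s$ is a nonnegative local martingale, which gives the budget inequality. For $\alpha\in(0,1)$, H\"older's inequality yields
\[
 \mE\int Y^\alpha\,\md\omega\le x^\alpha\Big(\mE\int Z^{-\alpha/(1-\alpha)}\,\md\omega\Big)^{1-\alpha}.
\]
Taking $\alpha>\alpha_0$ proves (i).

The budget inequality and $U(Y)\le\widetilde U(yZ)+yZY$ give $J\le\cV(|\vartheta|^2)$. By the martingale method \citep[Sections~3.6--3.8]{KSbook}, the bound is attained by the payout $I(yZ)$. The corresponding wealth is $f(T-t,yZ_t)$, where
\[
 f(\tau,z):=\mE\Big[Z_\tau I(zZ_\tau)+\int_0^\tau Z_sI(zZ_s)\,\md s\Big].
\]
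The portfolio is $(-z\partial_zf/f)\,\Sigma^{-1}\sigma\vartheta$ and the consumption rate is $I(z)/f$, both evaluated at $(T-t,yZ_t)$. For $\vartheta=0$ these formulas describe a deterministic plan.

By \eqref{eq:rra}, $-zI'(z)/I(z)\in[1/\gamma_+,1/\gamma_-]$. Thus $I(z\zeta)/I(z)$ lies between $\zeta^{-1/\gamma_+}$ and $\zeta^{-1/\gamma_-}$. It follows that $f$ and $\partial_zf$ are continuous, that $-z\partial_zf/f\in[1/\gamma_+,1/\gamma_-]$, and that $f/I$ lies between positive constants.

If $|\vartheta'|>|\vartheta|$ and $t>0$, then $Z_t^{\vartheta'}$ has the law of $Z_t^\vartheta$ times an independent nondegenerate variable of mean one. Since $\widetilde U$ is strictly convex, Jensen's inequality at the minimizer for $\vartheta'$ shows that $\cV$ is strictly increasing.

The choice $\vartheta=\rho$ gives the original market. The choice $\vartheta=\sigma^\top\widehat\mu$ gives the auxiliary market with excess return $e+\ell$, where every long-only strategy does at least as well as in the original market. The optimal portfolio there is a positive multiple of $\widehat\mu$. It is long-only, and it generates the same wealth in both markets because $\ell^\top\widehat\mu=0$.
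\end{proof}

\section{Proofs of results in Section~\ref{sec:fixed}}\label{app:fixed}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Under a constant action $(u,c)$,
\begin{equation}\label{eq:lognormal}
 \mE[X_s^p]=x^p\exp\{ps(r+F(u)-c)\}.
\end{equation}
Put $g_\pi(s):=\int\me^{psF}\,\md\pi$. By independence,
\[
 J(\pi)=w_N\,g_\pi(\Delta)^N+\sum_{i<N}g_\pi(\Delta)^i\int_0^\Delta w_i(s)g_\pi(s)\,\md s,
\]
where the weights are positive, bounded and independent of $\pi$. So $J(\pi)$ is increasing in $g_\pi$. Also,
\[
 F(u)=\frac{\kappa_0}{2\gamma}-\frac\gamma2(u-u^*)^\top\Sigma(u-u^*),\qquad F(\widehat\mu/\gamma)=\frac\kappa{2\gamma}<\frac{\kappa_0}{2\gamma}.
\]

(i) The mean of $\pi_\varepsilon$ is $(1-\varepsilon)u^*+\|u^*\|_\infty\one_m\ge0$. The function $\me^{psF}$ is bounded and continuous, with its maximum at $u^*$, and $\pi_\varepsilon$ converges weakly to the point mass at $u^*$. This proves the claim about $J$. The density $\pi_\varepsilon$ tends to infinity at $u^*$ and to zero uniformly outside any neighborhood of $u^*$. This proves the claim about its maximizers.

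(ii) Put $\delta^2:=\ell^\top\Sigma^{-1}\ell=\kappa_0-\kappa$, so that $\ell^\top u^*=-\delta^2/\gamma$. For $A\sim\pi$ and $0<s\le\Delta$, the variable $\zeta:=\sqrt{ps\gamma}\,\ell^\top(A-u^*)/\delta$ is Gaussian. Its mean is at least $d:=\delta\sqrt{ps/\gamma}$, and $d\le1$ by assumption. Let $w:=1/(1+\operatorname{Var}\zeta)\in(0,1]$. The Cauchy--Schwarz inequality gives
\[
 \me^{-ps\kappa_0/(2\gamma)}g_\pi(s)\le\mE\,\me^{-\zeta^2/2}\le\sqrt w\,\me^{-wd^2/2}\le\me^{-d^2/2}.
\]
The last step holds because $\sqrt w\,\me^{-wd^2/2}$ increases on $(0,d^{-2}]$. Hence $g_\pi(s)\le\me^{ps\kappa/(2\gamma)}$, which is its value for the point mass at $\widehat\mu/\gamma$.
\end{proof}

\section{Proofs of results in Section~\ref{sec:general}}\label{app:general}

We normalize $U(1)=0$ and assume $B_N\to\infty$. The first lemma shows how to evade the constraint. The second shows that any gain over the no-shorting value must be paid for near zero wealth.

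\begin{lemma}\label{lem:construct}
Let $(u,c)$ be bounded, continuous and $W$-adapted controls with objective $J_0$. Suppose that $c$ is bounded away from zero and $\|u_t\|_\infty\le M$ for some $M>0$.
\begin{enumerate}
\item[(i)] If $u\ge0$, then $\liminf_Nv_N\ge J_0$.
\item[(ii)] There is $\delta>0$, depending only on $\gamma_+$ and $\Sigma$, such that along any subsequence with $\chi_N\to\bar\chi<\infty$,
\[
 \liminf_Nv_N\ge J_0-\frac{TM\bar\chi}\delta\Big(T+1+\frac{|J_0|}{\psi(1)}\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For any strategy and any $n\in\mR$, It\^o's formula gives
\begin{equation}\label{eq:moment}
 X_t^{-n}=x^{-n}\mathcal E_t\exp\int_0^t\Big[-n(r+e^\top A_s-C_s)+\frac{n(n+1)}2A_s^\top\Sigma A_s\Big]\md s,
\end{equation}
where $\mathcal E$ is a stochastic exponential with $\mE[\mathcal E_t]\le1$. Let $J_0^N$ be the objective of the frozen strategy $(u_{t_i},c_{t_i})$. For each $t$, its payout converges in probability to that of $(u,c)$. By \eqref{eq:moment}, each positive or negative moment of the payout is bounded uniformly in $N$ and $t$. Hence \eqref{eq:growth} gives $J_0^N\to J_0$. If $u\ge0$, the frozen strategy is feasible for large $N$, which proves (i).

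For (ii), put $n:=\gamma_++1$ and choose $\delta\in(0,1/m]$ with $n(n+1)\delta^2\one_m^\top\Sigma\one_m\le1$. Choose $S=S_N$ in the range of \eqref{eq:chi} such that
\begin{equation}\label{eq:S}
 \frac{\psi(1)}{S\sqrt\Delta}\le\frac{\psi(S)}{S\sqrt\Delta}\le\chi_N+\frac1N.
\end{equation}
Then $S\to\infty$, so $S\le B_N\sqrt\Delta$ for large $N$. Put $d:=\delta S/\sqrt\Delta$ and $q:=M/(M+d)$.

At each date, toss an independent coin with success probability $q$. Take $A_i=u_{t_i}$ before the first success, $A_i=d\one_m$ at the first success, and $A_i=0$ afterwards. Take $C_i=c_{t_i}$ throughout. This strategy is feasible for large $N$, because $md\le B_N$ and $(1-q)u_{t_i}+qd\one_m\ge0$. The probability $P_N$ of at least one success satisfies
\[
 P_N\le Nq\le\frac{TM}{\delta S\sqrt\Delta}.
\]

Given no success, the objective is $J_0^N$. Given that the first success occurs at a specified date, \eqref{eq:moment} and the choice of $\delta$ bound the conditional mean of $Y_t^{-n}$ by $K\exp(KS+S^2/2)$, uniformly in $t$ and in the date. By \eqref{eq:growth},
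\[
 U(y)\ge-\psi(S)-K\me^{-S^2}y^{-n},\qquad y>0,
\]
as one sees by separating $y\ge\me^{-S^2}$ from $y<\me^{-S^2}$. The conditional objective is therefore at least $-(T+1)\psi(S)-o(1)$. Altogether,
\[
 v_N\ge J_0^N-P_N\big(|J_0^N|+(T+1)\psi(S)+o(1)\big),
\]
and \eqref{eq:S} completes the proof.
\end{proof}

\begin{lemma}\label{lem:upper}
Consider feasible strategies with objectives $J^N$ and terminal wealths $X_T^N$, along a subsequence on which $\chi_N>0$. Put
\[
 \Gamma_N(y):=\chi_N^{-1}\,\mE\big[U(X_T^N)^-;\,X_T^N\le y\big].
\]
If $\lim_{y\downarrow0}\limsup_N\Gamma_N(y)=0$, then $\limsup_NJ^N\le\cV(\kappa)$.
\end{lemma}

\begin{proof}
We drop the superscript $N$ on processes. Fix $\varepsilon\in(0,1)$ and $L>\max\{x,1/x\}$. Define
\[
 s_i:=(\Delta A_i^\top\Sigma A_i)^{1/2},\qquad
 \tau:=\min\{i\le N:X_{t_i}\notin[1/L,L]\},\qquad
 R_j:=\Delta\sum_{i<j\wedge\tau}\ell^\top A_i,
\]
with $\min\emptyset=\infty$. Note that $\{i<\tau\}\in\cG_i$.

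\smallskip\noindent\emph{Step 1: moderate draws.}
Let $a:=r/2+|\rho|^2$ and $M_i:=\me^{-at_i}X_{t_i}^{1/2}$. Since $\frac12\Delta e^\top A_i\le\frac12|\rho|\sqrt\Delta\,s_i\le|\rho|^2\Delta+s_i^2/16$, we have
\begin{equation}\label{eq:super}
 \mE[M_{i+1}\mid\cG_i^+]=M_i\exp\Big\{\frac\Delta2(r+e^\top A_i-C_i)-a\Delta-\frac{s_i^2}8\Big\}\le M_i\,\me^{-s_i^2/16}.
\end{equation}
Thus $M$ is a supermartingale, and $\sum_i\mE[M_i(1-\me^{-s_i^2/16})]\le\sqrt x$. On $\{i<\tau\}$ we have $M_i\ge\me^{-aT}L^{-1/2}$. Hence, for every $\bar s>0$,
\begin{equation}\label{eq:moderate}
 \sum_{i<N}\mE[s_i^2;\,i<\tau,\ s_i\le\bar s]\le K(L,\bar s).
\end{equation}

\smallskip\noindent\emph{Step 2: large draws.}
Put $k_\sigma:=\max\{2,\max_j\Sigma_{jj}^{1/2}\}$. Take $\bar s\ge k_\sigma$ so large that, for all $s>\bar s$,
\[
 \log L+rT+|\rho|\sqrt T\,s-\frac{s^2}2\le-\frac{s^2}3<-\log L,\qquad4\me^{2aT}\me^{-s^2/3}\le\me^{-s^2/4}.
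\]
Condition on $\cG_i^+$ and work on $\{i<\tau,\ s_i>\bar s\}$. With probability $1/2$, the Gaussian variable $A_i^\top\sigma(W_{t_{i+1}}-W_{t_i})$ is nonpositive. In that case $X_{t_{i+1}}\le\me^{-s_i^2/3}<1/L$, so $\tau=i+1$. Given $\cG_{i+1}$, \eqref{eq:super} and Markov's inequality give $X_T\le4\me^{2aT}X_{t_{i+1}}$ with probability at least $1/2$. When both events occur, $X_T\le\me^{-s_i^2/4}$. Therefore
\[
 \mE\big[U(X_T)^-;\,\tau=i+1,\ X_T\le\me^{-\bar s^2/4}\big]\ge\tfrac14\,\mE\big[\psi(s_i/2);\,i<\tau,\ s_i>\bar s\big].
\]
On $\{s_i>\bar s\}$, the cap gives $1\le s_i/k_\sigma\le B_N\sqrt\Delta$. Hence $\psi(s_i/2)\ge\psi(s_i/k_\sigma)\ge\chi_N\sqrt\Delta\,s_i/k_\sigma$. The events $\{\tau=i+1\}$ are disjoint, so summing over $i$ gives
\begin{equation}\label{eq:large}
 \sqrt\Delta\sum_{i<N}\mE[s_i;\,i<\tau,\ s_i>\bar s]\le4k_\sigma\Gamma_N(\me^{-\bar s^2/4}).
\end{equation}

\smallskip\noindent\emph{Step 3: the constraint holds on average along the path.}
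The increment $R_{i+1}-R_i$ is at most $|\sigma^{-1}\ell|\sqrt\Delta\,s_i\one_{\{i<\tau\}}$ in absolute value, and its $\cG_i$-conditional mean is nonnegative. Split it as $R_i'+R_i''$ according to whether $s_i\le\bar s$ or $s_i>\bar s$. Then
\[
 R_j\ge\sum_{i<j}\big(R_i'-\mE[R_i'\mid\cG_i]\big)-\sum_{i<N}\big(|R_i''|+\mE[|R_i''|\mid\cG_i]\big).
\]
The first sum is a martingale. Apply Doob's inequality and \eqref{eq:moderate} to it, and Markov's inequality and \eqref{eq:large} to the second sum. This gives
\[
 \mP\Big(\min_{j\le N}R_j<-\varepsilon\Big)\le\frac{K(L,\bar s)\Delta}{\varepsilon^2}+\frac{16k_\sigma|\sigma^{-1}\ell|}\varepsilon\,\Gamma_N(\me^{-\bar s^2/4}).
\]
Letting $N\to\infty$ and then $\bar s\to\infty$, we see that the left-hand side tends to zero.

\smallskip\noindent\emph{Step 4: comparison with the auxiliary market.}
In the market with excess return $e+\ell$, the same actions yield the payout $\widehat Y_t=Y_t\exp\int_0^t\ell^\top A_s\,\md s$. Put $Y':=\me^\varepsilon\widehat Y+\varepsilon$. We claim that
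\begin{equation}\label{eq:dominate}
 (\mP\otimes\omega)(Y>Y')\longrightarrow0.
\end{equation}
The integral in $\widehat Y$ is linear between grid points. Thus, on $\{\min_jR_j\ge-\varepsilon\}$, we have $Y_t\le Y_t'$ for $t\le t_{\tau\wedge N}$. By \eqref{eq:super}, an exit above $L$ has probability at most $\me^{aT}\sqrt{x/L}$. Let $E$ be the event that $\tau\le N$ and $X_{t_\tau}<1/L$. Optional stopping gives
\[
 \mE\Big[\one_E\int_{[t_\tau,T]}Z^\rho Y\,\md\omega\Big]\le\mE\big[\one_EZ_{t_\tau}^\rho X_{t_\tau}\big]\le\frac1L.
\]
By Cauchy--Schwarz, $\mE[\one_E\int_{[t_\tau,T]}Y^{1/2}\,\md\omega]\le KL^{-1/2}$ with $K$ independent of $L$. Since $Y'\ge\varepsilon$, these estimates give $\limsup_N(\mP\otimes\omega)(Y>Y')\le K(L\varepsilon)^{-1/2}$. Letting $L\to\infty$ proves \eqref{eq:dominate}.

Now $U(Y)\le U(Y')+\one_{\{Y>Y'\}}(U(Y)^++|U(\varepsilon)|)$. The integral of the last term tends to zero, by \eqref{eq:dominate} and Lemma~\ref{lem:merton}(i). Let $\widehat y$ be the minimizer in \eqref{eq:dual} for $\vartheta=\sigma^\top\widehat\mu$. The budget inequality in the auxiliary market gives
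\[
 \mE\int U(Y')\,\md\omega\le\mE\int\big[\widetilde U(\widehat yZ^\vartheta)+\widehat yZ^\vartheta Y'\big]\md\omega
 \le\cV(\kappa)+\widehat y\,\big[(\me^\varepsilon-1)x+\varepsilon(T+1)\big].
\]
Let $\varepsilon\downarrow0$ to conclude.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The outer bounds follow from Lemmas~\ref{lem:merton} and~\ref{lem:construct}(i). Choose feasible strategies with $J^N\ge v_N-1/N$ and payouts $Y^N$. The values $v_N$ are bounded below, since $(A,C)\equiv(0,1)$ is feasible. By Lemma~\ref{lem:merton}(i), $\mE[U(X_T^N)^-]$ is therefore bounded.

\smallskip\noindent\emph{(i)} If $\chi_N\to\infty$, then $\Gamma_N(y)\to0$ for every $y$, and Lemma~\ref{lem:upper} gives $v_N\to\cV(\kappa)$.

Conversely, suppose that $\chi_N\to\bar\chi<\infty$ along a subsequence. Take one asset with $\sigma=1$ and $e=-1/M$, where $M>0$. Then $\kappa=0$, and the no-shorting optimum has a deterministic consumption rate $c^*$ and payout $Y^*$, neither depending on $M$. The controls $(-M,c^*)$ have payout $Y_t^*\exp(t-M^2t/2-MW_t)$. As $M\downarrow0$, their objective tends to
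\[
 \int U(\me^tY_t^*)\,\omega(\md t)>\cV(0).
\]
The loss in Lemma~\ref{lem:construct}(ii) is $O(M)$, because $\delta$ does not depend on $e$. For small $M$ we thus have $\liminf v_N>\cV(0)$ along the subsequence.

\smallskip\noindent\emph{(ii)} If $\chi_N\to0$, apply Lemma~\ref{lem:construct}(ii) to the unconstrained optimal controls.

Conversely, suppose that $v_N\to\cV(\kappa_0)$. Let $y_0$ be the minimizer in \eqref{eq:dual} for $\vartheta=\rho$, and put $Y^*:=I(y_0Z^\rho)$. Then
\[
 0\le\mE\int\big[\widetilde U(y_0Z^\rho)+y_0Z^\rho Y^N-U(Y^N)\big]\md\omega\le\cV(\kappa_0)-J^N\longrightarrow0.
\]
The integrand is a nonnegative convex function of $Y^N$ that vanishes only at $Y^*$. Hence $Y^N\to Y^*$ in $\mP\otimes\omega$-measure. By uniform integrability, $U(Y^N)^+\to U(Y^*)^+$ in $L^1$. Since the objectives converge, Scheff\'e's lemma gives $U(Y^N)^-\to U(Y^*)^-$ in $L^1$ as well. As $\omega$ has an atom at $T$, it follows that
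\[
 \limsup_N\mE\big[U(X_T^N)^-;\,X_T^N\le y\big]\le\mE\big[U(Y_T^*)^-;\,Y_T^*\le2y\big]\longrightarrow0\qquad\text{as }y\downarrow0.
\]
If $\chi_N$ were bounded away from zero along a subsequence, Lemma~\ref{lem:upper} would give $\cV(\kappa_0)\le\cV(\kappa)$. This is false when the constraint binds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nocap}]
Here $\chi_N=\Delta^{-1/2}\inf_{s\ge1}\psi(s)/s$. Since $\psi$ is positive and continuous on $[1,\infty)$, the infimum is positive exactly when the stated lower limit is positive. In that case $\chi_N\to\infty$, and otherwise $\chi_N=0$. Apply Theorem~\ref{thm:general}, noting that its outer bounds coincide if $\ell=0$ and differ otherwise.
\end{proof}

\section{Proofs of results in Section~\ref{sec:crra}}\label{app:crra}

For $h>0$ and an action $(u,c)$, define
\[
 z:=r+F(u)-c,\qquad q:=hz+\frac{c^p}p,\qquad Q_N:=q\,\frac{\me^{p\Delta z}-1}{p\Delta z},
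\]
where the fraction equals one at $z=0$. By \eqref{eq:lognormal}, holding $(u,c)$ for one period gives
\begin{equation}\label{eq:oneperiod}
 \mE\Big[\frac hpX_\Delta^p+\int_0^\Delta U_\gamma(cX_s)\,\md s\Big]=x^p\Big(\frac hp+\Delta Q_N(u,c)\Big).
\end{equation}
Let $G_N(\lambda,h)$ be the supremum of $\int Q_N\nu+\lambda\cH(\nu)$ over the densities $\nu$ on $D_N$ with $\int u\,\nu\ge0$.

\begin{lemma}\label{lem:onestep}
Assume \eqref{eq:caps}. The supremum $G_N(\lambda,h)$ has a unique maximizer $\nu_N$, which has a continuous version on $D_N$. The following hold locally uniformly in $(\lambda,h)\in(0,\infty)^2$.
\begin{enumerate}
\item[(a)] $G_N(\lambda,h)\to\mathfrak G_\phi(\lambda,h)$.
\item[(b)] $\nu_N\to\nu_{\lambda,h}$ in $L^1$ and uniformly.
\item[(c)] Let $\gamma<1$, $0<b<\infty$ and $O_N:=\{\|u\|_1>\Delta^{-3/4}\}$. Then
\[
 \frac{\nu_N(O_N)}\Delta\to\frac{\|\mu_\phi^-\|_1}{\gamma b},\qquad\int_{O_N^c}(|u|^2+c)\,\nu_N=O(1).
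\]
\end{enumerate}
\end{lemma}

\begin{proof}
To obtain local uniformity, we work along an arbitrary subsequence on which $(\lambda,h)$ depends on $N$ and converges in $(0,\infty)^2$. We suppress this dependence, and limiting objects are evaluated at the limit of $(\lambda,h)$.

\smallskip\noindent\emph{Step 1: duality.}
For $\xi\in\mR_+^m$, put
\[
 f_N^\xi:=\one_{D_N}\exp\frac{Q_N+h\xi^\top u}\lambda,\qquad f^\xi:=\exp\frac{q+h\xi^\top u}\lambda,
\]
and let $\Psi_N(\xi):=\lambda\log\int f_N^\xi$ and $\Psi(\xi):=\lambda\log\int f^\xi$. A Gaussian integral shows that $\Psi(\xi)$ equals $\mathfrak G_\phi(\lambda,h)$ with $\kappa_\phi$ replaced by $(e+\xi)^\top\Sigma^{-1}(e+\xi)$. Thus $\xi_\phi$ is its unique minimizer on $\Xi_\phi$, and $f^{\xi_\phi}$ is proportional to $\nu_{\lambda,h}$.

The function $\Psi_N$ is smooth. It is coercive because $u=0$ is interior to the leverage ball. Let $\xi_N$ minimize it over $\mR_+^m$, and let $\nu_N$ be the normalization of $f_N^{\xi_N}$. The first-order conditions are
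\begin{equation}\label{eq:slack}
 \int u\,\nu_N\ge0,\qquad\int\xi_N^\top u\,\nu_N=0.
\end{equation}
Every density $\nu$ on $D_N$ with finite objective satisfies
\[
 \int Q_N\nu+\lambda\cH(\nu)=\Psi_N(\xi_N)-\lambda\operatorname{KL}(\nu\Vert\nu_N)-h\int\xi_N^\top u\,\nu,
\]
as in \citet[Lemma~A.1]{LYYZ}. Hence $\nu_N$ is the unique maximizer and $G_N=\Psi_N(\xi_N)$.

\smallskip\noindent\emph{Step 2: estimates for $Q_N$.}
Both $z$ and $q$ are at most $K-k(|u|^2+c)$. If $\gamma>1$, the inequality $\me^y-1\ge y$ gives $Q_N\le hz$, so
\begin{equation}\label{eq:bulk}
 Q_N\le K-k(|u|^2+c)
\end{equation}
everywhere.

Let $\gamma<1$. Then $Q_N\ge-h/(p\Delta)$ everywhere. On $\{\Delta z\ge-1\}$, the fraction in $Q_N$ lies between positive constants, so \eqref{eq:bulk} holds there. Elsewhere, $w:=-z>1/\Delta$ and
\[
 Q_N=-\frac{1-\me^{-p\Delta w}}{p\Delta}\Big(h-\frac{c^p}{pw}\Big).
\]
Since $c\le w+K$, we have $c^p/w\le K\Delta^\gamma$ on this set. Hence, for large $N$,
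\begin{equation}\label{eq:middle}
 Q_N\le-k/\Delta\qquad\text{on }\{\Delta z<-1\}.
\end{equation}
For fixed $\varepsilon>0$ and $\|u\|_1\ge\varepsilon/\Delta$, we have $w\ge k_\varepsilon\Delta^{-2}$ for large $N$. Uniformly on this set, therefore,
\begin{equation}\label{eq:far}
 Q_N=-\frac{h+o(1)}{p\Delta}\quad\text{for all }c>0,\qquad
 Q_N=-\frac h{p\Delta}+O(\Delta^\gamma)\quad\text{for }c\le\frac1\Delta.
\end{equation}

Fix a bound $R$ on $\|\xi\|_\infty$. For $\gamma<1$, choose $\varepsilon$ with $hR\varepsilon\le k/2$, where $k$ is the constant in \eqref{eq:middle}, and put $E_N:=D_N\cap\{\|u\|_1\ge\varepsilon/\Delta\}$. This set is empty for large $N$ if $b=0$. On $D_N\setminus E_N$, which has volume $O(\Delta^{-m-1})$, we have
\begin{equation}\label{eq:envelope}
 f_N^\xi\le K\me^{-k(|u|^2+c)}+\me^{-k/\Delta}.
\end{equation}
For $\gamma>1$, put $E_N:=\emptyset$. Then \eqref{eq:envelope} holds without its last term.

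In both cases, the fraction in $Q_N$ tends to one uniformly on bounded sets. Consequently, if $\xi'_N\to\xi$ with $\|\xi'_N\|_\infty\le R$, then
\begin{equation}\label{eq:near}
 \one_{E_N^c}f_N^{\xi'_N}\to f^\xi\quad\text{uniformly and in }L^1\big((1+|u|^2+c)\,\md u\,\md c\big).
\end{equation}
On $E_N$, \eqref{eq:far} gives
\begin{equation}\label{eq:fardensity}
 f_N^\xi=(1+o(1))\exp\Big\{\frac h{\lambda p\Delta}\big(p\Delta\,\xi^\top u-1\big)\Big\}.
\end{equation}

\smallskip\noindent\emph{Step 3: the value and the multiplier.}
Fix $\alpha\in[0,1)$. If $\gamma<1$ and $b>0$, then $p\Delta\,\alpha\xi_\phi^\top u\le\alpha+o(1)$ on $D_N$. For finite $b$ this follows from \eqref{eq:fee}, and for $b=\infty$ we have $\xi_\phi=0$. By \eqref{eq:caps}, the volume of $D_N$ is $\me^{o(1/\Delta)}$. Thus $\int_{E_N}f_N^{\alpha\xi_\phi}\to0$ by \eqref{eq:fardensity}. In the remaining cases $E_N$ is eventually empty. So \eqref{eq:near} gives $\Psi_N(\alpha\xi_\phi)\to\Psi(\alpha\xi_\phi)$, and letting $\alpha\uparrow1$ yields
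\begin{equation}\label{eq:limsup}
 \limsup_NG_N\le\Psi(\xi_\phi).
\end{equation}

For $\xi\neq0$ and large $N$, restricting the integral to $\{|u-2\xi/|\xi||\le1\}\times[1,2]$ gives $\Psi_N(\xi)\ge h|\xi|-K$. Hence $(\xi_N)$ is bounded. Let $\bar\xi$ be a limit point, and pass to a subsequence converging to it.

Suppose that $\bar\xi_j>\phi$ for some $j$. Then $\gamma<1$ and $b>0$, and we can choose $b'\in(0,b)$ with $b'\bar\xi_j>1/p$. Restrict the integral to $c\in[1,2]$ and to the unit ball centered at $b'/\Delta$ times the $j$th basis vector. This set lies in $D_N$ for large $N$. Using $Q_N\ge-h/(p\Delta)$, we obtain
\[
 G_N\ge\frac h\Delta\Big(b'(\xi_N)_j-\frac1p\Big)-K\longrightarrow\infty,
\]
contradicting \eqref{eq:limsup}. So $\bar\xi\in\Xi_\phi$. Fatou's lemma gives $\liminf G_N\ge\Psi(\bar\xi)$ along the subsequence, and \eqref{eq:limsup} forces $\bar\xi=\xi_\phi$. This proves (a), together with $\xi_N\to\xi_\phi$.

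\smallskip\noindent\emph{Step 4: the density.}
Take $R\ge\sup_N\|\xi_N\|_\infty$. By (a) and \eqref{eq:near}, $\one_{E_N^c}\nu_N\to\nu_{\lambda,h}$ uniformly and in the weighted $L^1$ norm. In particular, $\nu_N(E_N)\to0$, which proves the $L^1$ convergence.

Let $(u,c)\in E_N$. The $\ell^1$ ball of radius one centered at $(1-1/\|u\|_1)u$ respects the leverage cap and lies within distance two of $u$. Apply \eqref{eq:far} with $\varepsilon/2$ in place of $\varepsilon$. It shows that $\nu_N\ge k\,\nu_N(u,c)$ on the product of this ball with $(0,1/\Delta]$. That product has volume at least $k/\Delta$, and $\nu_N$ has total mass one. Hence $\nu_N(u,c)\le K\Delta$, which proves (b).

\smallskip\noindent\emph{Step 5: the distant mass.}
Let $\gamma<1$ and $0<b<\infty$. By \eqref{eq:slack}, Step~4 and Proposition~\ref{prop:qp}(i),
\begin{equation}\label{eq:farmean}
 \frac1\Delta\int_{E_N}p\Delta\,\xi_N^\top u\;\nu_N=-p\int_{E_N^c}\xi_N^\top u\;\nu_N\longrightarrow-\frac p\gamma\,\xi_\phi^\top\mu_\phi=\frac{\|\mu_\phi^-\|_1}{\gamma b}.
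\end{equation}
On $D_N$ we have $|p\Delta\,\xi_N^\top u|\le1+o(1)$. For each $\alpha<1$, \eqref{eq:fardensity} shows that the part of $E_N$ where $p\Delta\,\xi_N^\top u\le\alpha$ has mass $o(\Delta)$. Thus the left-hand side of \eqref{eq:farmean} lies between $\alpha\nu_N(E_N)/\Delta-o(1)$ and $(1+o(1))\nu_N(E_N)/\Delta$. Letting $\alpha\uparrow1$ shows that $\nu_N(E_N)/\Delta$ has the same limit. For large $N$ we have $E_N\subset O_N$, and $\nu_N(O_N\setminus E_N)=o(\Delta)$ by \eqref{eq:envelope}. Together with the weighted convergence in Step~4, this proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crra}]
Define, for as long as the iterates remain positive,
\begin{equation}\label{eq:euler}
 h_N^N:=1,\qquad h_i^N:=h_{i+1}^N+p\Delta\,G_N(\lambda(t_i),h_{i+1}^N).
\end{equation}
While $h_{i+1}^N\in[\frac12\min h,2\max h]$, Lemma~\ref{lem:onestep}(a) and the regularity of $\mathfrak G_\phi$ give
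\[
 |h_i^N-h(t_i)|\le(1+K\Delta)|h_{i+1}^N-h(t_{i+1})|+o(\Delta),
\]
uniformly in $i$. By the discrete Gronwall inequality, the iterates stay in that interval for large $N$, and (i) holds.

The actions are bounded and the entropy is bounded above, so \eqref{eq:soft} is well defined in $[-\infty,\infty)$. Backward induction with \eqref{eq:oneperiod} shows that the value function is $h_i^Nx^p/p$. It also shows that a policy is optimal exactly when it almost surely uses the maximizer $\nu_i^N$ of $G_N(\lambda(t_i),h_{i+1}^N)$ at each date.

Part (ii) now follows from Lemma~\ref{lem:onestep}(b) and the continuity of $(\lambda,h)\mapsto\nu_{\lambda,h}$ in both norms. The density $\nu_{\lambda,h}$ is strictly log-concave with mode $(\mu_\phi/\gamma,h^{-1/\gamma})$. Uniform convergence therefore gives convergence of the maximizers, and Proposition~\ref{prop:qp}(ii) completes (iii).

For (iv), the optimal actions are independent of one another and of $W$. By Lemma~\ref{lem:onestep}(c), the probability that no action falls in $O_N$ tends to $\exp(-T\|\mu_\phi^-\|_1/(\gamma b))$. Given the actions, $\log X_T$ is Gaussian with variance $S:=\Delta\sum_iA_i^\top\Sigma A_i$ and mean
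\[
 \log x+rT+\Delta\sum_ie^\top A_i-\Delta\sum_iC_i-\frac S2,
 \qquad\text{where }\Big|\Delta\sum_ie^\top A_i\Big|\le|\rho|\sqrt{TS}.
\]
If some action falls in $O_N$, then $S\ge k\Delta^{-1/2}$, and the conditional probability of $\{X_T\le\Delta\}$ tends to one uniformly. On the complementary event, $S+\Delta\sum_iC_i$ has bounded expectation by Lemma~\ref{lem:onestep}(c). There $\log X_T$ is bounded in probability, so this event contributes $o(1)$ to $\mP(X_T\le\Delta)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:critical}]
Let $G_N^0(h)$ be the supremum of $\int Q_N\,\md\nu$ over the probability measures on $\{\|u\|_1\le B_N\}\times(0,\infty)$ with nonnegative portfolio mean. We claim that, locally uniformly in $h>0$,
\begin{equation}\label{eq:zero}
 G_N^0(h)\longrightarrow\max_{u,c}\{q+h\xi_\phi^\top u\}=\Big(r+\frac{\kappa_\phi}{2\gamma}\Big)h+\frac\gamma p\,h^{-p/\gamma}.
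\end{equation}

For $\alpha\in(0,1)$, the mean constraint gives $G_N^0\le\sup\{Q_N+\alpha h\xi_\phi^\top u\}$, where the supremum is over the action set. The estimates \eqref{eq:bulk} and \eqref{eq:middle}, and the first estimate in \eqref{eq:far}, do not use the consumption cap. Since $p\Delta\,\alpha\xi_\phi^\top u\le\alpha+o(1)$, they confine this supremum to a fixed bounded set. There $Q_N\to q$ uniformly. Letting $\alpha\uparrow1$ proves the upper bound in \eqref{eq:zero}.

For the lower bound, put $u:=\mu_\phi/\gamma$, $c:=h^{-1/\gamma}$ and $\theta_N:=\|u^-\|_1/B_N$. Use $(u,c)$ with probability $1-\theta_N$. If $u^-\ne0$, use $(u^-/\theta_N,c)$ with the remaining probability. The cap is respected for large $N$, and the portfolio mean is $(1-\theta_N)u+u^-\ge0$. The value of this law is at least
\[
 (1-\theta_N)Q_N(u,c)-\frac{\theta_Nh}{p\Delta}\longrightarrow q(u,c)-h\phi\|u^-\|_1.
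\]
By Proposition~\ref{prop:qp}(i), this is the limit in \eqref{eq:zero}.

Backward induction with \eqref{eq:oneperiod} gives $v_N=h_0^Nx^p/p$, where $h^N$ now solves \eqref{eq:euler} with $G_N^0$ in place of $G_N$. By \eqref{eq:zero} and the discrete Gronwall inequality, $h^N$ converges to the positive solution of the classical Merton ODE with squared Sharpe ratio $\kappa_\phi$; see \citet[Proposition~4.1]{LYYZ}. Hence $v_N\to\cV(\kappa_\phi)$. The last assertion follows from the continuity of $\kappa_\phi$ in $\phi$ and of that solution in $\kappa_\phi$.
\end{proof}

\end{document}
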